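\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\rd}{\mathrm{d}}
\allowdisplaybreaks

\title{Total variation universality of the matrix-variate $T$ distribution and sharp thresholds for Hotelling's $T$ statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $d$-variate linear model with $n$ standard normal errors, the Studentized least-squares estimator has a matrix-variate $T$ distribution. We bound its total variation distance to that distribution when the errors are not normal, but have a smooth density satisfying a Poincar\'e inequality. The coordinates may be dependent and $d$ may be proportional to $n$. For the $d$-dimensional vector underlying Hotelling's statistic, we obtain two necessary and sufficient conditions. The $T$ approximation holds if and only if the skewness measures of Mardia and of M\'ori, Rohatgi and Sz\'ekely are both $o(n)$. The normal approximation holds if and only if $d=o(n)$.
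\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of a centered random vector $X\in\R^d$ with covariance matrix $\Sigma$, and let $\XX\in\R^{d\times n}$ have these vectors as columns. Let $A\in\R^{n\times m}$ be a deterministic matrix with rows $a_1^\top,\dots,a_n^\top$ such that $A^\top A=I_m$. Define
\begin{equation}\label{eq:T}
Z=\XX A,\qquad S=\frac1n\,\XX(I_n-AA^\top)\XX^\top,\qquad T=\sqrt{\frac{\nu}{n}}\;S^{-1/2}Z,\qquad \nu=n-m-d+1 .
\end{equation}
In the linear model with design $A$ and errors $X_i$, the matrix $Z$ is the least-squares estimation error and $S$ is the residual covariance matrix. We call $m=1$, $a_i=n^{-1/2}$ the \emph{one-sample case}. There, $T$ is Hotelling's $T$ statistic: its squared length is a constant multiple of Hotelling's $T^2$.

Write $T^G$ for the statistic \eqref{eq:T} computed from $N(0,\Sigma)$ errors. If $\Sigma=I_d$, then $T^G$ has the matrix-variate $T$ distribution $T_{d,m}(\nu,I_d,I_m)$, whose density is proportional to
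\begin{equation}\label{eq:density}
\det(I_d+\nu^{-1}zz^\top)^{-n/2},\qquad z\in\R^{d\times m};
\end{equation}
see \cite[Theorem 4.2.1]{GN}. Ouimet \cite{O} expanded this density around the matrix normal density with the same covariances, for given $d,m$ and $\nu\to\infty$, and deduced total variation bounds of order $1/\nu$. Such bounds describe the statistic $T$ only if the errors are exactly normal. They leave open whether either reference law describes $T$ for other populations, and how large $d$ may be.

We have two aims. Theorem~\ref{thm:1} bounds the total variation distance between $T$ and $T^G$, for dimensions up to any fixed fraction of $n$. Theorem~\ref{thm:2} determines exactly when the $T$ approximation and the normal approximation of Hotelling's statistic are valid.

A total variation bound applies at once to every procedure based on $T$. This includes the tests of Hotelling, Wilks, Pillai and Roy, tests based on the largest entries of $T$, and confidence regions of any shape. The usual way to prove normality of $T$ is to replace $S$ by $\Sigma$. This works only for $d=o(\sqrt n)$, since $T-Z$ has length of order $d/\sqrt n$ even for standard normal errors. We make no such replacement.

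Section~\ref{sec:main} states the results and compares them with earlier work. Section~\ref{sec:proofs} contains the proofs, which use three lemmas from Appendix~\ref{sec:app}.

\begin{notation}
\textup{We write $|\cdot|$ for the Euclidean (Hilbert--Schmidt) norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. Dot products are bilinear, also for complex arguments. If $B$ is a symmetric tensor, $B(Q)$ is its contraction with the tensor $Q$, and $B(u,v)=B(u\otimes v)$, and so on. Constants $C$ depend only on the constant $K$ below and on their subscripts. For a random tensor $U$, $U=\OO(a)$ means that $\||U|\|_p\le C_pa$ for every $p<\infty$. A quantity is \emph{negligible} if it is $\OO(n^{-k})$ for every $k$, and an event is \emph{overwhelming} if its complement has negligible probability. Finally, $\TV$ is the total variation distance between laws.}
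\end{notation}

\section{Main Results}\label{sec:main}

Fix $K\ge2$. We assume the following throughout.
\begin{itemize}
\item[(A1)] $X$ has a density $e^{-V}$, where $V\in C^2(\R^d)$ and $\|\nabla^2V\|\le K$.
\item[(A2)] $\operatorname{Var}g(X)\le K\,\EE|\nabla g(X)|^2$ for all locally Lipschitz $g$.
\item[(A3)] $\max_i|a_i|^2\le K/n$ and $d+m\le(1-1/K)\,n$.
\end{itemize}
Conditions (A1) and (A2) hold with $K$ independent of $d$ if the coordinates are i.i.d.\ logistic or centered skew-normal. They also hold for every density with $K^{-1}I_d\preceq\nabla^2V\preceq KI_d$. Neither independence of the coordinates nor convexity of $V$ is required. Condition (A3) implies $m\le K$. It allows the one-sample case and one-way MANOVA with groups of comparable sizes.

Let $\kappa=\EE X^{\otimes3}$, and measure skewness by
\[
\beta_1=|\kappa|^2,\qquad \beta_2=\sup_{g:\R\to[-1,1]}\big|\EE[X\,X^\top g(\Sigma)X]\big|^2,\qquad \beta=\beta_1+\beta_2 .
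\]
When $\Sigma=I_d$, $\beta_1=\EE(X_1\cdot X_2)^3$ is Mardia's skewness \cite{M} and $\beta_2=|\EE[X|X|^2]|^2$ is the skewness of M\'ori, Rohatgi and Sz\'ekely \cite{MRS}. Lemma~\ref{lem:1}(a) shows that $\beta\le Cd$ always.

\begin{theorem}[Universality]\label{thm:1}
Under \textup{(A1)--(A3)},
\[
\TV(T,T^G)\le C\sqrt{\frac dn}\,\Big(\frac{1+\beta}{d}\Big)^{1/14}.
\]
In particular, $\TV(T,T^G)\le C\sqrt{d/n}$, and $\TV(T,T^G)\to0$ whenever $\beta=o(n)$.
\end{theorem}

For symmetric errors the distance is thus at most $Cn^{-1/14}$, even if $d=0.99\,n$. We do not claim that this exponent is optimal. The matrix $T^\top T$, which determines the classical MANOVA statistics, is unchanged by invertible linear transformations of the errors. For this matrix it is therefore enough that $\Sigma^{-1/2}X$ satisfy (A1) and (A2), with $\Sigma$ arbitrary.

Earlier results in proportional dimension concern the scalar $T^2$. Pan and Zhou \cite{PZ} proved a central limit theorem for it when the data matrix has i.i.d.\ entries with four moments. Li, Pan and Zhou \cite{LPZ} found sharp tail conditions for its $F$ approximation in Kolmogorov distance. In fixed dimension, Wang and Zhou \cite{WZ} characterized the weak convergence of $T$ to the normal law. For the whole vector in growing dimension, Cai and Fang \cite{CF} proved Wasserstein bounds of order $\EE|\Sigma^{-1/2}X|^3/\sqrt n$ for the related self-normalized sum. This quantity is at least $d^{3/2}/\sqrt n$, so it is small only if $d=o(n^{1/3})$. Local and entropic limit theorems for one-dimensional self-normalized sums are in \cite{BR}, and Wasserstein bounds for the exact law \eqref{eq:density} are in \cite{GOR}.

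Our assumptions are stronger than the moment conditions in \cite{PZ,LPZ,WZ,CF}. Some regularity is needed for total variation, since $\TV(T,T^G)=1$ for discrete errors.

The next result shows that the skewness condition is necessary, and identifies the exact range of the normal approximation.

\begin{theorem}[Sharp thresholds]\label{thm:2}
Assume \textup{(A1)--(A3)} and $\Sigma=I_d$. For $\nu>2$, let $N$ be a $d\times m$ matrix with independent $N(0,\nu/(\nu-2))$ entries. Then
\begin{equation}\label{eq:normal}
\TV(T,N)\le C\sqrt{d/n}.
\end{equation}
In the one-sample case, let $n\to\infty$ with $K$ fixed, allowing $d$ and the law of $X$ to depend on $n$. Then
\begin{itemize}
\item[\textup{(a)}] $\TV(T,T^G)\to0$ if and only if $\beta_1+\beta_2=o(n)$;
\item[\textup{(b)}] $\TV(T,N)\to0$ if and only if $d=o(n)$.
\end{itemize}
\end{theorem}

Both equivalences hold for each sequence of populations, and not merely in the worst case. For i.i.d.\ coordinates with third moment $\gamma$, we have $\beta_1=\beta_2=\gamma^2d$. If their law is fixed and $d/n\to c\in(0,1)$, then $T$ is asymptotically multivariate Student exactly when $\gamma=0$. In contrast, the limit law of the standardized $T^2$ does not depend on $\gamma$ \cite{PZ}.

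To prove Theorem~\ref{thm:1}, we run a Langevin diffusion on $Z$ with the residuals frozen. This creates a Gaussian component in $Z$ without changing $S$. We then replace the observations by Gaussian ones, one at a time. Several ingredients are borrowed. Combining a short diffusion with Lindeberg's method is familiar from random matrix theory \cite{EY}. Comparing a Langevin diffusion with its linearization by Girsanov's theorem is a technique from sampling \cite{D}. Replacement in an $L^2$ norm of Gaussian-smoothed densities appears in \cite{Z,CF}. The resolvent methods follow \cite{BS,LC,PZ}.

\section{Proofs}\label{sec:proofs}

We may assume that $n$ is large. Let $L$ be the constant of Lemma~\ref{lem:2}. For $j=1,2,3$, let $\mathcal C_j$ be the positively oriented curve of complex numbers at distance $j/(6L)$ from $[1/L,L]$. We abbreviate $-(2\pi\mathrm i)^{-1}\int_{\mathcal C_j}\cdots\rd\zeta$ by $\oint\cdots$. Thus $g(S)=\oint g(\zeta)(S-\zeta)^{-1}$ if the spectrum of $S$ lies in $[1/L,L]$ and $g$ is analytic on $\{0<\Re\zeta<2L\}$. All estimates are uniform on these curves. Put $f(\zeta)=\zeta^{-1/2}$ and $M=\XX\XX^\top/n$.

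\begin{proof}[\bf Proof of Theorem~\ref{thm:1}]
Fix $t\in[n^{-1/7},1]$ and set
\[
\varepsilon=\sqrt{(1+\beta)/n}+t^2\sqrt{d/n}\ \ge\ n^{-1/2}.
\]

\emph{Step 1: creating a Gaussian component.}
Let $J=\EE\nabla^2V(X)$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\EE\nabla V=0,\qquad \EE[X\otimes\nabla V]=I_d,\qquad \EE[\nabla V\otimes\nabla V]=J,\qquad \EE[X\otimes X\otimes\nabla V]=0 .
\end{equation}
In particular $0\prec J\preceq KI_d$ and $\Sigma\succeq J^{-1}\succeq K^{-1}I_d$.

Given $\XX^\perp=\XX(I_n-AA^\top)$, the matrix $Z$ has density proportional to $e^{-\Phi}$, where $\Phi(z)=\sum_iV(X_i^\perp+za_i)$. Note that $\|\nabla^2\Phi\|\le K$. The Jacobian of $\psi(z)=\nabla\Phi(z)-Jz$ at $Z$ is $\sum_i(\nabla^2V(X_i)-J)\otimes a_ia_i^\top$. These summands are independent and centered, so
\[
\EE|\nabla\psi(Z)|^2\le K^2d\sum_i|a_i|^4\le Cd/n .
\]
Conditionally on $\XX^\perp$, start the following two diffusions at $Z$:
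\[
\rd Z_s=-\nabla\Phi(Z_s)\,\rd s+\sqrt2\,\rd\mathbb B_s,\qquad
\rd\widetilde Z_s=-\{\nabla\Phi(Z)+J(\widetilde Z_s-Z)\}\,\rd s+\sqrt2\,\rd\mathbb B_s,
\]
where $\mathbb B$ is an independent Brownian motion. The first is stationary and reversible. The spectral theorem and the inequality $1-e^{-x}\le x$ give $\EE|\psi(Z_s)-\psi(Z)|^2\le2s\,\EE|\nabla\psi(Z)|^2$. By Girsanov's theorem, the relative entropy of $(\XX^\perp,Z_t)$ with respect to $(\XX^\perp,\widetilde Z_t)$ is at most
\[
\frac14\int_0^t\EE|\psi(Z_s)-\psi(Z)|^2\,\rd s\le Ct^2d/n .
\]
Since $S$ is a function of $\XX^\perp$, Pinsker's inequality yields
\begin{equation}\label{eq:langevin}
\TV\big((S,Z),(S,\widetilde Z_t)\big)\le Ct\sqrt{d/n}.
\end{equation}
The second equation is linear, and its solution is
\[
\widetilde Z_t=\YY A+\Lambda^{1/2}G,\qquad Y_i=X_i-D\nabla V(X_i),\qquad D=J^{-1}(I_d-e^{-tJ}),\qquad \Lambda=J^{-1}(I_d-e^{-2tJ}).
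\]
Here $\YY$ has columns $Y_i$, and $G$ is a standard normal matrix independent of $\XX$. Since $\Lambda=2D-DJD$, \eqref{eq:ibp} gives $\operatorname{Cov}(Y_i)+\Lambda=\Sigma$.

Let $\xi=(X,Y)$ be distributed as $(X_1,Y_1)$, and let $\kappa_j$ be its cumulant tensors. For every complex function $g$ with $|g|\le1$,
\begin{equation}\label{eq:skew}
|\kappa_3|+\big|\EE[\xi\,X^\top g(\Sigma)X]\big|+\big|\EE[\xi\,X^\top g(\Sigma)Y]\big|\le C\sqrt n\,\varepsilon .
\end{equation}
To see this, substitute $Y=X-D\nabla V$. The terms without $\nabla V$ contribute at most $C\sqrt\beta$. Those with one such factor vanish by \eqref{eq:ibp}. The others contribute at most $Ct^2\sqrt d$, by $\|D\|\le t$ and Lemma~\ref{lem:1}(a) applied to $(X,\nabla V(X))$.

\medskip
\emph{Step 2: reduction to one replacement.}
Let $\xi^G$ be centered Gaussian with the covariance of $\xi$. A \emph{hybrid sample} consists of independent vectors $\xi_j=(X_j,Y_j)$, $j\le n$, each distributed as $\xi$ or as $\xi^G$. We keep the notation $\XX,\YY,Z,S,M$ for such samples. If all the $\xi_j$ are Gaussian, then $\YY A+\Lambda^{1/2}G$ is independent of $S$ and has independent $N(0,\Sigma)$ columns. In that case $\sqrt{\nu/n}\,f(S)(\YY A+\Lambda^{1/2}G)$ has the law of $T^G$.

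Set $\sigma^2=2te^{-2K}$, so that $\Lambda\succeq\sigma^2I_d$. Set also $\tau^2=\sigma^2/(2L)$ and $f_1(\zeta)=f(\zeta)(1-\zeta/(2L))^{1/2}$, so that $\sigma^2f^2=\sigma^2f_1^2+\tau^2$. Take independent $d\times m$ matrices $G_0,G_1,G_2$, independent of the sample, where $G_0$ has i.i.d.\ $N(0,\Lambda-\sigma^2I_d)$ columns and $G_1,G_2$ are standard normal. By Lemma~\ref{lem:2}, the spectrum of $S$ lies in $[1/L,L]$ on an overwhelming event. On this event define
\[
F=f(S)(\YY A+G_0)+\sigma f_1(S)G_1,
\]
and put $F=0$ elsewhere. On this event, $F+\tau G_2$ and $f(S)(\YY A+\Lambda^{1/2}G)$ have the same law given the sample.

We will show that changing the law of one $\xi_i$ changes the law of $F+\tau G_2$ by at most
\begin{equation}\label{eq:swap}
Cn^{-1}\big(t^{-3/2}\varepsilon+t^{-3}n^{-1/2}\big)
\end{equation}
in total variation. Summing over $i$ and adding \eqref{eq:langevin} then gives
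\[
\TV(T,T^G)\le C\Big(\sqrt{td/n}+t^{-3}\sqrt{(1+\beta)/n}\Big).
\]
Since $\beta\le Cd$, the choice $t=\min\{1,((1+\beta)/d)^{1/7}\}$ proves the theorem.

\medskip
\emph{Step 3: the effect of one observation.}
Fix $i$ and write $\xi_i=\xi=(x,y)$ and $\hat\xi=(\xi,1)$. Let $Z',M',\YY'$ be computed with $\xi_i=0$. Direct multiplication gives $S=S'+\tilde x\tilde x^\top/n$, where
\begin{equation}\label{eq:loo}
S'=M'-\frac1nZ'(I_m-a_ia_i^\top)^{-1}Z'^\top,\qquad \tilde x=(1-|a_i|^2)^{1/2}x-(1-|a_i|^2)^{-1/2}Z'a_i .
\end{equation}
The matrix $nS'$ is the residual sum of squares and products without observation $i$.

Condition on $\FF=\sigma(G_0,G_1,\xi_j:j\ne i)$. Discarding an event of negligible probability, we assume that these variables obey the bounds of Lemma~\ref{lem:2}. In particular, $L^{-1}I_d\preceq S'\preceq M'\preceq(L/2)I_d$ and $|Z'a_i|\le C$. For $\zeta\in\mathcal C_1$ and $l\le m$, put
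\[
H=(S'-\zeta)^{-1},\qquad W=f(\zeta)(\YY'A+G_0)+\sigma f_1(\zeta)G_1,\qquad u_l=n^{-1/2}HWe_l ,
\]
where $e_l$ is a coordinate vector. Then $|u_l|\le C$. The event
\[
\HH=\big\{|\xi|^2\le Ln/2,\ \ |x\cdot u_l|\le n^{1/10}\text{ for all }\zeta,l\big\}
\]
is overwhelming under both laws of $\xi$. Indeed, linear forms have exponential tails, and it is enough to check $\OO(\sqrt n)$ values of $\zeta$ because $u_l$ is $C$-Lipschitz in $\zeta$.

On $\HH$, the spectrum of $S$ lies in $[1/L,L]$, so
\[
\alpha=(1+\tilde x^\top H\tilde x/n)^{-1}=1-\tilde x^\top(S-\zeta)^{-1}\tilde x/n
\]
is bounded by $C$. The Sherman--Morrison formula gives $F=\oint HW+\Delta$ on $\HH$, where
\begin{equation}\label{eq:Delta}
\sqrt n\,\Delta e_l=\sqrt n\,a_{il}f(S')y-\oint\eta_l\,H\tilde x,\qquad
\eta_l=\alpha\Big(\tilde x\cdot u_l+f(\zeta)\sqrt n\,a_{il}\frac{\tilde x^\top Hy}{n}\Big).
\end{equation}
Thus each column of $\sqrt n\Delta$ is a mixture, of bounded total mass, of vectors $\eta E\hat\xi$. Here $E$ is an $\FF$-measurable matrix with $\|E\|\le C$, and $\eta$ is $1$ or one of the $\eta_l$. We have $\ind_\HH\eta=\OO(1)$ and $\ind_\HH|\eta|\le Cn^{1/10}$.

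Let $\DD$ denote the difference between the conditional expectations given $\FF$ under the two laws of $\xi$. For deterministic $\Delta$ and $\Delta^*$, the likelihood ratios of $\Delta+\tau G_2$ and $\Delta^*+\tau G_2$ with respect to $\tau G_2$ have $L^2$ inner product $\exp(\Delta\cdot\Delta^*/\tau^2)$. Bounding the $L^1$ norm by the $L^2$ norm, we see that the conditional total variation distance is, up to a negligible term, at most
\begin{equation}\label{eq:fock}
\Big(\sum_{k\ge1}\frac{\tau^{-2k}}{k!}\,\big|\DD[\ind_\HH\Delta^{\otimes k}]\big|^2\Big)^{1/2}.
\end{equation}

\emph{Step 4: the terms with $k\ge6$.}
Under either law, let $(\xi^*,\Delta^*,\HH^*)$ be a conditionally independent copy, and put $\theta=\ind_\HH\ind_{\HH^*}\Delta\cdot\Delta^*/\tau^2$. With expectations taken given $\FF$,
\[
\sum_{k\ge6}\frac{\tau^{-2k}}{k!}\big|\EE[\ind_\HH\Delta^{\otimes k}]\big|^2=\sum_{k\ge6}\frac{\EE\theta^k}{k!}\le\EE[\theta^6e^{|\theta|}].
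\]
On $\HH\cap\HH^*$, the variable $\tau^2\sqrt n\,\theta$ is a mixture of terms $\eta\eta^*\chi$ with $\chi=n^{-1/2}(E\hat\xi)\cdot(E^*\hat\xi^*)$. Given $\xi^*$ in $\HH^*$, $\chi$ is an affine function of $\xi$ with coefficient vector of bounded length, so it has uniformly exponential tails. Hence $\theta=\OO(\tau^{-2}n^{-1/2})$. Moreover $\tau^{-2}n^{-1/2}n^{1/5}\le Cn^{1/7-3/10}\to0$, so Jensen's inequality gives $\EE e^{2|\theta|}\le C$. These terms therefore contribute at most $Ct^{-3}n^{-3/2}$ to \eqref{eq:fock}.

\medskip
\emph{Step 5: the terms with $k\le5$.}
By \eqref{eq:Delta}, the bound \eqref{eq:swap} follows if, for every product $\phi$ of at most $k$ of the $\eta_l$, with arbitrary $l$ and $\zeta$ in each factor,
\begin{equation}\label{eq:target}
\DD[\ind_\HH\,\hat\xi^{\otimes k}\phi]=
\begin{cases}\OO(n^{k/2-1}\varepsilon),&k=1,2,3,\\ \OO(n^{k/2-3/2}),&k=4,5.\end{cases}
\end{equation}
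Lemma~\ref{lem:1}(b) settles $k=5$. It also shows that we may change $\ind_\HH\phi$ by $\OO(n^{-1})$ when $k\le2$, and by $\OO(n^{-1/2})$ when $k=3,4$.

Let $q_1$ and $q_2$ be the forms $x^\top Hx/n$ and $x^\top Hy/n$, centered given $\FF$. Each can be written $q=Q\cdot(\xi^{\otimes2}-\kappa_2)$ with $Q$ symmetric and $\|Q\|\le C/n$, so $q=\OO(n^{-1/2})$. By \eqref{eq:loo}, replacing $\tilde x$ by $x$ in $\tilde x^\top H\tilde x/n$ and $\tilde x^\top Hy/n$ costs $\OO(1/n)$. Since $\alpha$ is bounded on $\HH$, it follows that $\bar\alpha=(1+\tr(\Sigma H)/n)^{-1}$ is bounded too, and that on $\HH$
\[
\eta_l=\bar\alpha\ell+\bar\alpha f(\zeta)\sqrt n\,a_{il}\,q_2-\bar\alpha^2\ell q_1+\OO(1/n).
\]
Here $\ell$ is $x\cdot u_l$ plus a bounded $\FF$-measurable constant. All coefficients are the same under both laws. It is therefore enough to prove \eqref{eq:target}, without the indicator, for $\phi=\Pi$ when $k\le4$ and for $\phi=\Pi q$ when $k\le2$. Here $\Pi$ is a product of at most $k$ forms $x\cdot u$, and each $u$ is one of the vectors $u_l$, identified with $(u_l,0)\in\mathbb C^{2d}$.

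For any two such vectors $u,\tilde u$ and $3\le j\le8$, we claim that
\begin{equation}\label{eq:generic}
\kappa_3(u)=\OO(\varepsilon),\quad \kappa_j(u,\tilde u)=\OO(n^{-1/2}),\quad \kappa_3(Q)=\OO(n^{-1/2}\varepsilon),\quad \kappa_4(Q,u)=\OO(n^{-1}).
\end{equation}
With $R'=(M'-\zeta)^{-1}$, the resolvent identity and \eqref{eq:loo} give
\[
H-R'=n^{-1}R'Z'(I_m-a_ia_i^\top)^{-1}Z'^\top H .
\]
Hence $|H-R'|\le C$, and $\sqrt n\,u$ is a linear combination, with bounded random coefficients, of at most $4m$ of the vectors $v$ in Lemma~\ref{lem:3}. Parts (b) and (c) of that lemma, with \eqref{eq:skew}, prove the first two claims. Next, let $Q_0$ be the deterministic matrix obtained from $Q$ by replacing $H$ with the matrix $(b\Sigma-\zeta)^{-1}$ of Lemma~\ref{lem:3}(a). The difference $H-(b\Sigma-\zeta)^{-1}$ is $R'-\EE R'$ plus a matrix of bounded Euclidean norm. Lemmas~\ref{lem:1}(a) and~\ref{lem:3}(b) thus give $\kappa_j(Q-Q_0)=\OO(1/n)$. Finally, $|\kappa_3(Q_0)|\le Cn^{-1/2}\varepsilon$ by \eqref{eq:skew}, and $\kappa_4(Q_0,u)=\OO(n^{-1/2}|\kappa_4(Q_0)|)=\OO(1/n)$. This proves \eqref{eq:generic}.

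Consider first $\phi=\Pi$. The components of $\hat\xi^{\otimes k}\Pi$ are products of at most $k$ \emph{free} factors $\xi$ and at most $k$ \emph{contracted} factors $\xi\cdot u$. Expand their moments in cumulants. Pairings cancel in $\DD$, so only partitions with no singleton and with a \emph{large} block, of size at least three, remain. Call a block \emph{pure} if all its factors are free. By Lemma~\ref{lem:1}(a), a pure block has norm at most $C\sqrt n$ and any other block has norm at most $C$. The norm of a term is the product of the norms of its blocks.
\begin{itemize}
\item If $k=1$, there is no large block.
\item If $k=2$, there is a single block. It is $\kappa_3(u)$, $\kappa_3(u,\tilde u)$ or $\kappa_4(u,\tilde u)$, and each is $\OO(\varepsilon)$.
\item If $k=3$, there is at most one pure block. With none, the term is $\OO(1)$. With a pure triple, it is $\OO(\sqrt n\,\varepsilon)$ by \eqref{eq:skew}. With a pure pair, the large block has at least two contracted factors, so the term is $\OO(1)$ by \eqref{eq:generic}.
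\item If $k=4$, a term with at most one pure block is $\OO(\sqrt n)$. With two pure blocks, all factors in the large block are contracted, so the term is $\OO(n\cdot n^{-1/2})$.
\end{itemize}
Each case satisfies \eqref{eq:target}.

Now consider $\phi=\Pi q$. Given $\FF$,
\[
\EE[\xi q]=\kappa_3(Q),\qquad \EE[\xi\,(\xi\cdot u)\,q]=\kappa_4(Q,u)+2\kappa_2Q\kappa_2u,
\]
where $\kappa_3$ and $\kappa_4$ are absent under the Gaussian law. Both vectors are $\OO(n^{-1/2}\varepsilon)$. Taking their dot products with $\tilde u$ gives $\EE[\Pi q]=\OO(n^{-1/2}\varepsilon)$ whenever $\Pi$ has at most two factors. This settles $k=1$. For $k=2$, Lemma~\ref{lem:1}(b) shows that $\EE[\hat\xi\,\Pi q]$ and $\EE[(\xi^{\otimes2}-\kappa_2)\Pi q]$ are $\OO(n^{-1/2})$. The remaining term is $\kappa_2\,\EE[\Pi q]=\OO(\varepsilon)$. This proves \eqref{eq:target} and the theorem.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:2}]
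\emph{Step 1: the normal approximation.}
By \eqref{eq:density}, the negative score of $T^G$ is $\rho=n(\nu I_d+T^GT^{G\top})^{-1}T^G$. Put $P=T^{G\top}\rho/n$. Integration by parts gives $\EE\tr P=md/n$, and the singular value decomposition gives $|\rho|^2=(n^2/\nu)\tr(P-P^2)$. By Jensen's inequality, $\EE|\rho|^2\le md(n-d)/\nu$. As $T^G$ and $N$ have the same covariances, their relative Fisher information is
\[
\EE|\rho|^2-md(\nu-2)/\nu\le md(m+1)/\nu .
\]
The Gaussian logarithmic Sobolev inequality and Pinsker's inequality give $\TV(T^G,N)\le C\sqrt{d/n}$. Together with Theorem~\ref{thm:1}, this proves \eqref{eq:normal} and the sufficiency in (a) and (b).

For necessity we will show that, in the one-sample case,
\begin{equation}\label{eq:claim}
\TV(T,-T)\to0\quad\Longrightarrow\quad\beta_1+\beta_2=o(n).
\end{equation}
This completes (a), because $T^G$ is symmetric. If $\TV(T,N)\to0$, then \eqref{eq:claim} and Theorem~\ref{thm:1} give $\TV(T^G,N)\to0$. Now $|T^G|^2$ has the law of $\nu\chi_d^2/\chi_\nu^2$, with independent chi-square variables. Along a subsequence with $d/n\to c>0$, the variables $(|T^G|^2-d)/\sqrt{2d}$ and $(|N|^2-d)/\sqrt{2d}$ would converge to $N(0,1/(1-c))$ and $N(0,1)$, respectively. This is a contradiction, so (b) also follows from \eqref{eq:claim}.

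\medskip
\emph{Step 2: preliminaries for \eqref{eq:claim}.}
Assume $\TV(T,-T)\to0$. We write $\simeq$ when a difference tends to zero in every $L^p$, uniformly on the contours. As explained before Lemma~\ref{lem:3}, we ignore events of negligible probability. Put
\[
U=S^{-1/2}Z,\qquad c=d/n,\qquad B=\kappa/\sqrt n,\qquad \lambda=|B|^2=\beta_1/n,
\]
and note that $|B(I_d)|^2=\beta_2/n$. If $\varphi$ is odd and $\varphi(U)=\OO(1)$, truncation at a large fixed level shows that
\begin{equation}\label{eq:odd}
\EE\varphi(U)\to0 .
\end{equation}
We will apply this to one linear and one cubic function. By Lemma~\ref{lem:1}(a),
\begin{equation}\label{eq:B}
|B|\le C,\qquad |B(Q)|\le Cn^{-1/2}|Q|\quad\text{for every vector or matrix }Q.
\end{equation}

Let $R=(M-\zeta)^{-1}$ and $v=RZ$. Let $\mu$ be the expected spectral distribution of $M$, given that the spectrum lies in $[1/L,L]$. Define
\[
r=\int\frac{\mu(\rd s)}{s-\zeta},\qquad b=\frac1{1+cr},\qquad h=r(1+\zeta r)=\iint\frac{s'\,\mu(\rd s)\mu(\rd s')}{(s-\zeta)(s'-\zeta)}.
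\]
This $b$ differs negligibly from the one in Lemma~\ref{lem:3}. That lemma and \eqref{eq:B} give
\begin{equation}\label{eq:equiv}
\|\EE R-rI_d\|\le Cn^{-1/2},\quad (b-\zeta)r\simeq1,\quad h\simeq br^2,\quad B(R)=rB(I_d)+\OO(n^{-1/2}).
\end{equation}
Write $x=X_1$, and use primes for quantities computed with $X_1=0$. Then
\begin{equation}\label{eq:update}
R=R'-\frac\alpha nR'xx^\top R',\qquad Rx=\alpha R'x,\qquad v=v'+\frac{\eta}{\sqrt n}R'x,
\end{equation}
where now $\alpha=(1+x^\top R'x/n)^{-1}\simeq b$ and $\eta=\alpha(1-x\cdot v'/\sqrt n)=\OO(1)$. In particular $\EE\eta\simeq b$ and $\|\EE R-\EE R'\|\le C/n$, so \eqref{eq:equiv} also holds for $R'$. If $\Psi$ is a symmetric function of the sample, exchangeability gives
\begin{equation}\label{eq:exch}
\EE[v\cdot\Psi]=\sqrt n\,\EE[\alpha\,R'x\cdot\Psi].
\end{equation}

By \eqref{eq:P}, $Z\cdot v/n$ is within $\OO(n^{-1/2})$ of its mean. This mean is $\EE[x\cdot v]/\sqrt n=\EE[\eta\,x^\top R'x]/n\simeq bcr=1-b$. Since $S=M-ZZ^\top/n$, we obtain
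\begin{equation}\label{eq:U}
U=\oint f(\zeta)\,\omega\,v,\qquad \omega=(1-Z\cdot v/n)^{-1}=1+Z^\top(S-\zeta)^{-1}Z/n\simeq1/b .
\end{equation}

\emph{Step 3: the mean of $U$ detects $\beta_2$.}
Let $w=\sqrt n\,\EE[\alpha R'x\mid X_2,\dots,X_n]$ and $\bar\alpha=(1+\tr R'/n)^{-1}\simeq b$. We have $\alpha=\bar\alpha-\bar\alpha^2(x^\top R'x-\tr R')/n+\OO(1/n)$. Lemma~\ref{lem:1}(b) and \eqref{eq:equiv} therefore give
\begin{equation}\label{eq:w}
w=-\bar\alpha^2R'B(R')+\OO(n^{-1/2})\simeq-b^2r\,R'B(I_d).
\end{equation}
By \eqref{eq:exch}, $\EE v\simeq-b^2r^2B(I_d)$. For a deterministic unit vector $e$, Lemma~\ref{lem:3}(b) gives $e\cdot v=\OO(1)$. Hence $e\cdot U=\OO(1)$ and $\EE[e\cdot U]\simeq-e\cdot B(I_d)\oint fh$. By partial fractions,
\[
\oint fh=\iint\frac{s'\,\mu(\rd s)\mu(\rd s')}{\sqrt{ss'}\,(\sqrt s+\sqrt{s'})}\ge\frac1C .
\]
Taking $e$ parallel to $B(I_d)$ in \eqref{eq:odd}, we get $B(I_d)\to0$. Thus $\beta_2=o(n)$, and $w\simeq0$ by \eqref{eq:w}.

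\medskip
\emph{Step 4: three auxiliary limits.}
A subscript $j\in\{1,2,3\}$ now means evaluation at $\zeta_j\in\mathcal C_j$. Put $R_0=I_d$, $r_0=1$ and $x_j=R_j'x$. For distinct $i,j\ge1$, set
\[
r_{ij}=\frac{r_i-r_j}{\zeta_i-\zeta_j},\qquad h_{ij}=\frac{h_i-h_j}{\zeta_i-\zeta_j},\qquad\text{and recall that}\quad R_iR_j=\frac{R_i-R_j}{\zeta_i-\zeta_j}.
\]
The denominators are bounded away from zero. We first note that
\begin{equation}\label{eq:apriori}
B(p,q)=\OO(1)\ \text{ for }p,q\text{ among the }v_j,v_j',x_j,\qquad B(x_i,x_j,v_k')=\OO(1)\ \text{ for }i\ne j .
\end{equation}
For $B(v_i',v_j')$ this is Lemma~\ref{lem:3}(c). For $B(v_i',x_j)$ and $B(x_i,x_j)$, use \eqref{eq:B} and apply \eqref{eq:P} in the variable $x$. The other pairs follow from \eqref{eq:update}. The quadratic form $B(x_i,x_j,v_k')$ is within $\OO(1)$ of $v_k'\cdot B(R_i'R_j')$, which is $\OO(1)$ by \eqref{eq:equiv} and Lemma~\ref{lem:3}(b).

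Define the matrix $\Gamma_{ij}$ by $p\cdot\Gamma_{ij}q=\tr(B(p)R_iB(q)R_j)$. By \eqref{eq:B}, $\|\Gamma_{ij}\|\le C/n$. The first limit, valid with or without primes, is
\begin{equation}\label{eq:L1}
\tr(\Gamma_{ij}R_k)=B\cdot(R_i\otimes R_j\otimes R_k)B\simeq r_ir_jr_k\lambda,\qquad 0\le i,j,k\le3 .
\end{equation}
To prove it, write $B_l=B(e_l)$. Then $\|\sum_lB_l^2\|\le C/n$ by \eqref{eq:B}. For fixed $R_j$, the linear map $R_i\mapsto\Gamma_{ij}$ therefore has squared Euclidean norm $\sum_{l,l'}|B_{l'}R_jB_l|^2\le C/n$. The resolvents are $Cn^{-1/2}$-Lipschitz, so \eqref{eq:P} gives $\Gamma_{ij}-\EE\Gamma_{ij}=\OO(1/n)$. With $\Gamma=\Gamma_{ij}$,
\[
\tr\big(\Gamma(R_k-r_k)\big)=\tr\big((\Gamma-\EE\Gamma)(R_k-r_k)\big)+\tr\big(\EE\Gamma\,(R_k-\EE R_k)\big)+\tr\big(\EE\Gamma\,(\EE R_k-r_k)\big).
\]
Each term is $\OO(n^{-1/2})$, by the bound just proved, Lemma~\ref{lem:3}(b) and \eqref{eq:equiv}, respectively. So $R_k$ may be replaced by $r_kR_0$. The expression in \eqref{eq:L1} is symmetric in $i,j,k$, and three such replacements prove \eqref{eq:L1}. The conditional mean of $B(x_i,x_j,x_k)$ is $\sqrt n\tr(\Gamma_{ij}'R_k')$, and its gradient in $x$ is $\OO(1)$ by \eqref{eq:apriori}. Consequently,
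\begin{equation}\label{eq:cubic}
n^{-1/2}B(x_i,x_j,x_k)\simeq r_ir_jr_k\lambda .
\end{equation}

The second limit is, for $\Gamma\in\{\Gamma_{12},I_d/n\}$,
\begin{equation}\label{eq:L2}
\EE[v_2'\cdot\Gamma'v_3']\simeq b_2b_3r_{23}\,\EE\tr\Gamma .
\end{equation}
Replacing $R_1$ by $R_1'$ changes $p\cdot\Gamma_{12}q$ by $n^{-1}\alpha_1B(q,x_1)\cdot R_2B(p,x_1)$, and similarly for $R_2$. Hence $p\cdot(\Gamma-\Gamma')q=\OO(1/n)$ for $p,q$ as in \eqref{eq:apriori}. Since $v_j-v_j'=\OO(1)$, it follows that $v_2'\cdot\Gamma'v_3'\simeq v_2\cdot\Gamma v_3$. By \eqref{eq:exch} and \eqref{eq:update},
\[
\EE[v_2\cdot\Gamma v_3]\simeq\sqrt n\,\EE[\alpha_2x_2\cdot\Gamma'v_3]=\EE[w_2\cdot\Gamma'v_3']+\EE[\alpha_2\eta_3\,x_2\cdot\Gamma'x_3].
\]
The first term tends to zero. In the second, $x_2\cdot\Gamma'x_3\simeq\tr(\Gamma'R_3'R_2')\simeq r_{23}\EE\tr\Gamma$. This proves \eqref{eq:L2}.

The third limit is
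\begin{equation}\label{eq:L3}
\delta:=\EE[v_3'\cdot B(R_1')]\simeq-h_1b_3r_3\lambda .
\end{equation}
By \eqref{eq:update} and \eqref{eq:apriori},
\[
v_3\cdot B(R_1)-v_3'\cdot B(R_1')=-n^{-1}\alpha_1v_3\cdot B(x_1,x_1)+n^{-1/2}\eta_3\,x_3\cdot B(R_1')=\OO(n^{-1/2}).
\]
Contract the identity $I_d+\zeta_1R_1=R_1M$ with $B(v_3)$ and take expectations. Using $B(I_d)\to0$, exchangeability and \eqref{eq:cubic}, we get
\[
\zeta_1\delta\simeq\EE[\alpha_1B(v_3,x_1,x_0)]\simeq b_1\delta+b_1b_3r_1r_3\lambda .
\]
Multiplying by $r_1$ and using \eqref{eq:equiv} proves \eqref{eq:L3}. These limits also hold with the indices $1,2,3$ permuted.

\medskip
\emph{Step 5: the third moment of $U$ detects $\beta_1$.}
By \eqref{eq:exch} and \eqref{eq:update},
\begin{align*}
\EE B(v_1,v_2,v_3)={}&\EE[w_1\cdot B(v_2',v_3')]+\EE[\alpha_1\eta_2B(x_1,x_2,v_3')]\\
&+\EE[\alpha_1\eta_3B(x_1,x_3,v_2')]+n^{-1/2}\,\EE[\alpha_1\eta_2\eta_3B(x_1,x_2,x_3)].
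\end{align*}
The first term tends to zero, since $w_1\simeq0$. In the others, \eqref{eq:apriori} and \eqref{eq:cubic} allow us to replace each $\alpha_j$ by $b_j$. Integrating over $x$ and using \eqref{eq:L1}--\eqref{eq:L3}, the second term becomes
\[
b_1b_2\,\EE\big[v_3'\cdot B(R_1'R_2')-v_2'\cdot\Gamma_{12}'v_3'\big]\simeq-b_1b_2b_3\,(h_{12}r_3+b_2r_1r_2r_{23})\,\lambda .
\]
The third is obtained by exchanging $2$ and $3$. The fourth becomes
\[
b_1b_2b_3\big(1+\EE[v_2'\cdot v_3']/n\big)r_1r_2r_3\lambda\simeq b_1b_2b_3\,(1+cb_2b_3r_{23})\,r_1r_2r_3\lambda .
\]
From $h\simeq r^2/(1+cr)$ we have $h_{23}\simeq r_{23}(b_2r_2+b_3r_3-cb_2b_3r_2r_3)$. Adding the four terms gives
\begin{equation}\label{eq:third}
\EE B(v_1,v_2,v_3)\simeq b_1b_2b_3\,\big(r_1r_2r_3-h_{12}r_3-h_{13}r_2-h_{23}r_1\big)\,\lambda .
\end{equation}
The gradient of $B(v_1,v_2,v_3)$ is $\OO(1)$ by \eqref{eq:apriori}, and its mean is bounded. So $B(v_1,v_2,v_3)=\OO(1)$, and $B(U,U,U)=\OO(1)$ by \eqref{eq:U}.

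It remains to integrate \eqref{eq:third}. Put $\mu_1=\oint fr=\int s^{-1/2}\mu(\rd s)$ and $\mu_2=\int s^{-1}\mu(\rd s)\ge\mu_1^2$. If $h$ were the function $1/(s-\zeta)$, we would have $\oint\!\oint f(\zeta_1)f(\zeta_2)h_{12}=f(s)^2=h(0)$. By partial fractions and continuity, the same identity holds for our $h$, and $h(0)=\mu_2$. Hence \eqref{eq:U} and \eqref{eq:third} give
\[
\EE B(U,U,U)\simeq-\mu_1(3\mu_2-\mu_1^2)\,\lambda,\qquad \mu_1(3\mu_2-\mu_1^2)\ge2L^{-3/2}.
\]
By \eqref{eq:odd}, $\lambda=\beta_1/n\to0$. This proves \eqref{eq:claim} and the theorem.
\end{proof}

\appendix
\section{Technical computations}\label{sec:app}

Consider finitely many independent vectors, each distributed as $X$ or standard normal. Their joint law satisfies the Poincar\'e inequality with constant $K$. Real $1$-Lipschitz functions of them therefore have uniformly exponential tails about their means \cite[Chapter 4]{BGL}. For a locally Lipschitz tensor-valued function $\Psi$ of these vectors,
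\begin{equation}\label{eq:P}
\nabla\Psi=\OO(a)\quad\Longrightarrow\quad\Psi-\EE\Psi=\OO(a).
\end{equation}
For $p=2$, sum the Poincar\'e inequality over the components. For $p=4,8,\dots$, apply it to $|\Psi-\EE\Psi|^{p/2}$ and use H\"older's inequality and induction.

Call a $C$-Lipschitz image of such vectors \emph{admissible}. The vectors $X$, $(X,\nabla V(X))$, $\xi$ and $\xi^G$ are admissible, and so is a hybrid sample together with $G_0$ and $G_1$. If $\xi$ is centered and admissible, \eqref{eq:P} shows that $Q\xi$ and $\xi^\top Q\xi-\EE\,\xi^\top Q\xi$ are $\OO(|Q|)$ for deterministic $Q$. The first lemma gives related bounds for tensors of higher order.

\begin{lemma}\label{lem:1}
Let $\xi$ be centered and admissible, of dimension at most $2d$, with cumulant tensors $\kappa_j$. Put $\hat\xi=(\xi,1)$.
\begin{itemize}
\item[\textup{(a)}] If $Q$ is a tensor of order $l$ and $1\le l<j$, then $|\kappa_j(Q)|\le C_j|Q|$. In particular, $|\kappa_j|\le C_j\sqrt d$.
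\item[\textup{(b)}] For every scalar random variable $\psi\in L^2$,
\[
\big|\EE[\hat\xi^{\otimes k}\psi]\big|\le C_kn^{\lfloor k/2\rfloor/2}\|\psi\|_2,\qquad \big|\EE[(\xi^{\otimes2}-\kappa_2)\psi]\big|\le C\|\psi\|_2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:1}]
Define the symmetric Appell tensors $P_j$ by $e^{u\cdot\xi}/\EE e^{u\cdot\xi}=\sum_jP_j\cdot u^{\otimes j}/j!$ for small $u$. For symmetric $Q$ and $j\ge1$, the polynomial $Q\cdot P_j$ is centered and its gradient in $\xi$ is $jQ(P_{j-1})$. The Poincar\'e inequality and induction give $\|Q\cdot P_j\|_2\le C_j|Q|$. By duality,
\begin{equation}\label{eq:bessel}
|\EE[P_j\psi]|\le C_j\|\psi\|_2 .
\end{equation}
Thus $\EE[P_l\otimes P_{j-l}]$ has bounded norm as an operator from tensors of order $l$ to tensors of order $j-l$. By the generating function, it is the sum of the cumulant products over those partitions in which every block meets both groups of indices. A partition with several blocks gives a tensor product of operators, each bounded by induction on $j$. The remaining term $\kappa_j$ is therefore bounded too. This proves (a), the second assertion following by summing over coordinate vectors $Q$.

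By (a), a moment tensor of order $j$ has norm at most $C_jn^{\lfloor j/2\rfloor/2}$. The generating function expresses $\xi^{\otimes k}$ as a sum of tensor products of one $P_j$ and one moment tensor of order $k-j$. Now (b) follows from \eqref{eq:bessel} and $P_2=\xi^{\otimes2}-\kappa_2$.
\end{proof}

The second lemma keeps all the spectra away from the contours.

\begin{lemma}\label{lem:2}
There is $L\ge1$, depending only on $K$, such that the following event is overwhelming for every hybrid sample. The matrices $(\xi_1,\dots,\xi_n)$, $G_0$ and $G_1$ have operator norm at most $\sqrt{Ln/2}$, and
\[
\sum_{j\notin I}(u\cdot X_j-w\cdot a_j)^2\ge n/L
\]
for all unit $u\in\R^d$, all $w\in\R^m$ and all sets $I$ of at most two indices.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:2}]
We use the following consequence of \cite[Theorem 1]{ALPT}. Suppose that $n$ independent vectors in $\R^n$ have one-dimensional projections of $\psi_1$-norm at most $C$, and that all of them have length at most $C\sqrt n$ with probability at least $1-e^{-\sqrt n}$. Then the matrix they form has norm at most $C'\sqrt n$ with probability at least $1-2e^{-\sqrt n/C'}$, where $C'$ depends only on $C$. After padding with zeros, this applies to $\XX$, $\YY$, $G_0$ and $G_1$.

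The density of $u\cdot X_j$ is at most $\sqrt K$. In the Gaussian case this follows from $\Sigma\succeq K^{-1}I_d$. Otherwise, the total variation of this density is at most $\EE|u\cdot\nabla V(X)|\le\sqrt K$. For fixed $u,w,I$ and $\delta\in(0,1)$, the sum in the statement is therefore below $4\delta^2n$ with probability at most $(C\delta)^{n-2}$. On the event $\|\XX\|\le C\sqrt n$, only vectors with $|w|\le C\sqrt n$ matter. On that event, a sum below $\delta^2n$ for some $(u,w)$ forces a sum below $4\delta^2n$ at a point of a fixed net of size $(C/\delta)^{d+m}$. Since $d+m\le(1-1/K)n$, the union bound is exponentially small for a small constant $\delta$.
\end{proof}

For the last lemma, take a hybrid sample in which at most one $\xi_j$ has been set to zero. For $\zeta$ on one of the contours, let $R=(M-\zeta)^{-1}$ and $v=Rz$, where $z$ is a column of $\XX A$, $\YY A$, $G_0$ or $G_1$. Consider the set of data for which $M\succeq L^{-1}I_d$ and $\XX,\YY,G_0,G_1$ have norm at most $\sqrt{Ln}$. On this set $\|R\|\le C$ and $|v|\le C\sqrt n$. By the resolvent identity, $R$ is $Cn^{-1/2}$-Lipschitz and $v$ is $C$-Lipschitz there, for the Euclidean norms.

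Using Kirszbraun's theorem and projection onto a convex set, we extend $R$ (as a symmetric matrix) and $v$ to all data, keeping these four bounds. Other quantities involving an inverse are set to zero outside the relevant overwhelming event. All variables then have polynomially bounded moments. Identities valid on the event of Lemma~\ref{lem:2} may thus be used under expectations with negligible error.

\begin{lemma}\label{lem:3}
Let $b=(1+\EE\tr(\Sigma R)/n)^{-1}$. For an index $j$ with $\xi_j$ not set to zero, let $R^{(j)}$ be computed with $\xi_j=0$, and put $\alpha^{(j)}=(1+X_j^\top R^{(j)}X_j/n)^{-1}$.
\begin{itemize}
\item[\textup{(a)}] We have $1/C\le|b|\le C$, $\alpha^{(j)}=b+\OO(n^{-1/2})$ and $\|\EE R-(b\Sigma-\zeta)^{-1}\|\le Cn^{-1/2}$.
\item[\textup{(b)}] For deterministic linear maps $\mathcal L$, we have $\mathcal L(R-\EE R)=\OO(n^{-1/2}|\mathcal L|)$ and $\mathcal Lv=\OO(|\mathcal L|)$.
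\item[\textup{(c)}] Let $\tilde v$ be a second vector of the same form as $v$, and let $\kappa_k$ be as in Lemma~\ref{lem:1}, with $3\le k\le8$. Then $\kappa_k(v,\tilde v)=\OO(\sqrt n)$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:3}]
The first part of (b) follows from \eqref{eq:P}. It implies $\tr(\Sigma R)=\EE\tr(\Sigma R)+\OO(1)$. The Sherman--Morrison formula gives $\tr(\Sigma(R-R^{(j)}))=\OO(1)$ and $\|\EE R-\EE R^{(j)}\|\le C/n$. Concentration of the quadratic form now gives $1/\alpha^{(j)}=1/b+\OO(n^{-1/2})$. Since $\alpha^{(j)}=1-X_j^\top RX_j/n$ is bounded, the first two assertions of (a) follow.

Next,
\[
I_d+\zeta R=RM=\frac1n\sum_j\alpha^{(j)}R^{(j)}X_jX_j^\top .
\]
For deterministic unit vectors $e,\tilde e$, both $e\cdot R^{(j)}X_j$ and $\tilde e\cdot X_j$ are $\OO(1)$. Replacing $\alpha^{(j)}$ by $b$ and taking expectations gives $\|\EE R\,(b\Sigma-\zeta)-I_d\|\le Cn^{-1/2}$. As $\|\EE R\|\le C$, the matrix $b\Sigma-\zeta$ has a bounded inverse, and (a) follows.

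By \eqref{eq:P}, the second part of (b) reduces to $|\EE v|\le C$. For columns of $G_0$ and $G_1$, the mean is negligible by independence. For columns of $\YY A$, write
\[
RY_j=R^{(j)}Y_j-R^{(j)}X_j\,\big(\alpha^{(j)}X_j^\top R^{(j)}Y_j/n\big).
\]
The scalar in parentheses is within $\OO(n^{-1/2})$ of a bounded variable independent of $\xi_j$. Testing against unit vectors gives $|\EE RY_j|\le Cn^{-1/2}$, and $\sum_j|a_j|\le C\sqrt n$ then gives $|\EE v|\le C$. The same argument applies to $\XX A$.

Finally, (b) implies $\|\EE[v\tilde v^\top]\|\le C$, so $|\EE[v\otimes\tilde v]|\le C\sqrt d$. By Lemma~\ref{lem:1}(a), $|\EE\kappa_k(v,\tilde v)|\le C\sqrt d$. The gradient of $\kappa_k(v,\tilde v)$ has norm at most $C(|\kappa_k(v)|+|\kappa_k(\tilde v)|)\le C\sqrt n$. Now \eqref{eq:P} proves (c).
\end{proof}

\end{document}
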